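# Learning Sums of Tree Tensor Networks on Different Unknown Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning of an order-$n$ tensor that is a sum of $k$ tree tensor networks of rank $w$. Each summand has its own tree, and none of the trees is known. The learner may contract the tensor with one vector per mode. We give a randomized algorithm whose query and time complexities are polynomial in $n$ and in the mode dimension, for every fixed $k$ and $w$. It needs no genericity, separation or identifiability condition, and its output is a sum of polynomially many tensor trains. The result covers arbitrary mixtures of a fixed number of latent graphical models of bounded treewidth and alphabet size, given exact soft-evidence queries. We further show that the number of terms in the output cannot be kept close to $k$. For $k\ge4$ and $w=4$, finding a representation by fewer than $\binom{k}{\lfloor k/2\rfloor}$ networks is NP-hard, whatever polynomial rank they are allowed.

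## 1 Introduction

Tree tensor networks represent a function of many discrete variables by small tensors placed on the nodes of a tree (Hackbusch and Kühn, 2009; Oseledets, 2011). Hidden Markov models, latent tree models, weighted automata on words of a fixed length and read-once formulas all have this form. Every edge of the tree splits the variables into two groups across which the function has low rank. When the tree is given, this property reduces learning to linear algebra.

A single tree is often too restrictive, since different subpopulations may organize the same variables differently. This is the reason for using mixtures of trees (Meila and Jordan, 2001). A sum of networks on different trees still admits efficient marginalization, and it can be exponentially more compact than one network. For path-shaped networks, two summands already give such a gap (Kayal et al., 2016).

This gain in expressive power makes learning difficult. The sum need not have low rank along any tree, because a cut that suits one summand can have exponential rank for another. Moreover, the summands may agree on some variables and cancel on others, so there may be no unique decomposition to look for.

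In this paper, we show that such sums can nevertheless be learned in polynomial time in the worst case. We know of no published algorithm with this guarantee, even for two tensor trains of constant rank in unknown orders.

### 1.1 Summary of Results

Our main result (Theorem 1) is an algorithm that learns any sum of $k$ networks of rank $w$, with $n$ modes of dimension $d$, using $d^{O(1)}n^{c(k,w)}$ queries and field operations. The method has three stages: local rank tests, propagation and assembly.

In the first stage, we condition on a small set of modes and test whether the resulting slices are spanned by the slices of a smaller set. The test is carried out modulo tensors with $k-1$ summands, which are learned recursively. In the second stage, successful tests are combined over $\log_2 n$ levels, until one small set accounts for all the modes. The tests may come from different summands, and we never have to decide which. In the third stage, the tests are converted into a sum of tensor trains that equals the target.

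The output has more than $k$ terms, and our second result (Theorem 2) shows that this is unavoidable. For $k\ge3$, no polynomial-time learner always returns fewer than $\max\{2k,\binom{k}{\lfloor k/2\rfloor}\}$ networks, unless NP = RP. A learner returning $n^{o(1)}$ networks would color 3-colorable graphs on $p$ vertices with $O(p^\epsilon)$ colors, for every $\epsilon>0$.

Our method has two limitations. It requires exact answers to its queries, and we prove nothing about noise or learning from samples. Also, our bound on the exponent $c(k,w)$ is triply exponential in $k$, so the result establishes polynomial-time learnability and does not give a practical method.

### 1.2 Related Work

**Learning a Single Network:** A tensor train in a given order, equivalently a read-once oblivious algebraic branching program (ROABP), can be learned from queries in polynomial time (Beimel et al., 2000; Klivans and Shpilka, 2006). Bhargava et al. (2024) show that finding an optimal order is NP-hard when the rank is part of the input, and give algorithms for generic instances. Cohen (2026) studies recovery of the tree of one network from copies of a quantum state. A single read-once formula can be learned without knowing its tree (Bshouty et al., 1995; Shpilka and Volkovich, 2014; Minahan and Volkovich, 2018).

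**Learning Sums and Mixtures:** The closest worst-case results concern multilinear depth-three circuits with constant top fan-in (Karnin and Shpilka, 2009; Bhargava et al., 2021; Peleg et al., 2024). There, every summand is a product of affine forms in disjoint variables, which is a special network of rank two. Those algorithms return a circuit of the same kind, which Theorem 2 rules out for our class.

Anandkumar et al. (2012) learn tree mixtures from samples, assuming full-rank conditions and a variable that is isolated in every component. Algorithm 1 uses their technique of running a rank test over all small conditioning sets. Without rank conditions, learning even one hidden Markov model from samples is as hard as learning parity with noise (Mossel and Roch, 2006).

**Identity Testing and Lower Bounds:** Gurjar et al. (2017) test whether a given sum of ROABPs is zero. They apply a linear dependency of one summand to the whole sum, which removes that summand and moderately increases the ranks of the others. Lemma 3 is this idea. In their white-box test the dependencies are computed from the given programs, whereas a learner knows neither the dependencies nor the cuts on which they hold.

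Lemma 1 is a variant of rank concentration under a shift (Agrawal et al., 2013), and Lemma 2 is standard tree balancing (Brent, 1974). The proof of Theorem 2 uses the random-partition rank argument of Raz (2009).

## 2 System Model

### 2.1 Tree Tensor Networks

Let $\mathbb F$ be a field and $V$ a finite set of *modes*. A *tensor* on $V$ is a multilinear form $f:(\mathbb F^d)^V\to\mathbb F$. A tensor on the empty set is a scalar.

Fixing vectors $x_A$ on a set $A\subseteq V$ gives the *contraction* $f(x_A,\cdot)$, a tensor on $V\setminus A$. For $a\in[d]^A$, let $e_a$ denote the corresponding tuple of standard basis vectors. Define
$$R_A(f):=\operatorname{span}\{f(e_a,\cdot):a\in[d]^A\},\qquad \operatorname{rank}_A(f):=\dim R_A(f).$$
Equivalently, $\operatorname{rank}_A(f)$ is the least number of terms in an expression $f=\sum_\alpha p_\alpha(x_A)\,q_\alpha(x_{V\setminus A})$.

A *tree* on $V$ is a rooted binary tree with leaf set $V$. Its *clusters* are the sets of leaves below its nodes. We say that $f$ has *tree rank* at most $w$ if, for some tree, every cluster $A$ satisfies $\operatorname{rank}_A(f)\le w$. Scalars have tree rank at most one. A tree tensor network with bond dimensions at most $w$, including those at its leaves, has tree rank at most $w$. We use no other property of these networks.

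A *train* is a tensor of the form $M_1(x_{i_1})M_2(x_{i_2})\cdots M_n(x_{i_n})$. Here $i_1,\dots,i_n$ is an ordering of $V$, each $M_j$ is a matrix of linear forms, and the product is $1\times1$. Its *bond dimension* is the largest dimension of these matrices. Contracting modes of a train gives a train of no larger bond dimension. The product of two trains on disjoint sets of modes is again a train.

**Fact 1 (Rank Calculus).** *(i) If $f$ has tree rank at most $w$, then a linear combination of $q$ contractions of $f$ on one set $B$ has tree rank at most $qw$. (ii) If $A'\subseteq A$, then $\operatorname{rank}_{A\setminus A'}(f)\le \operatorname{rank}_A(f)\operatorname{rank}_{A'}(f)$.*

*Proof:* (i) Deleting the leaves in $B$ gives a tree whose clusters are the nonempty sets $A\setminus B$. Contraction preserves an expression $\sum_\alpha p_\alpha q_\alpha$, and rank is subadditive.

(ii) Let $X=R_{V\setminus A'}(f)$ and $X'=R_A(f)$. These are spaces of tensors on the disjoint sets $A'$ and $V\setminus A$. Projections onto $X$ and onto $X'$, applied to these sets of modes, both fix $f$. Hence $f$ lies in $X\otimes X'\otimes\{\text{tensors on }A\setminus A'\}$. ∎

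### 2.2 Sums of Tree Tensor Networks

Let $\mathcal C(k,w)$ be the class of sums of $k$ tensors of tree rank at most $w$. The trees may differ and summands may be zero. We set $\mathcal C(0,w)=\{0\}$.

The learner is given $k$, $w$ and an oracle for an unknown $f\in\mathcal C(k,w)$ on $n$ modes. A *query* is a tuple $x\in(\mathbb F^d)^V$, and its answer is $f(x)$. This is the usual black-box model for learning polynomials. Access to single entries would not suffice, since a tensor of rank one can have just one nonzero entry among $d^n$.

The goal is to output a *description* of $f$, by which we mean an explicit list of trains whose sum is $f$. A description allows any contraction, and in particular any marginal, to be computed in time polynomial in its size.

## 3 Learning the Sum

**Notation:** We draw a *reference vector* $\rho_i\in\Omega^d$ for every mode $i$, with independent uniform coordinates from a finite set $\Omega\subseteq\mathbb F$. For $S\subseteq B\subseteq V$ and $a\in[d]^S$, write
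$$u\langle B;S=a\rangle:=u(e_a,\rho_{B\setminus S},\cdot).$$
This is a tensor on $V\setminus B$. We say that $S\subseteq P$ *anchors* $P$ for $g$ if the tensors $g\langle P;S=a\rangle$, for $a\in[d]^S$, span $R_P(g)$.

**Intuitions:** We begin with two properties of a single network. The first says that a low-rank set of modes, however large, can be controlled through a few of its members.

**Lemma 1 (Small Anchors).** *If $\operatorname{rank}_P(g)\le t$, then there is a set $S\subseteq P$ with $|S|\le t$, not depending on $\rho$, that anchors $P$ for $g$ with probability at least $1-t|P|/|\Omega|$.*

**Lemma 2 (Shallow Hierarchy).** *Let $g$ have tree rank at most $w$ on $V\neq\emptyset$. Then $V$ can be partitioned recursively down to singletons, so that each non-singleton set is split into at most five parts of at most half its size, and every set $P$ that occurs has $\operatorname{rank}_P(g)\le w^2$.*

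Both lemmas are proved in Appendix A. An anchor for one summand is generally not an anchor for the sum. However, the error belongs to a simpler class.

**Lemma 3 (Rank Property of the Sum).** *Let $g=g_1+\dots+g_k$, where each $g_j$ has tree rank at most $w$. Suppose that $\operatorname{rank}_P(g_1)\le t$ and that $S$ anchors $P$ for $g_1$. Let $S\subseteq Z\subseteq P\subseteq B$. For every $a\in[d]^Z$ there are scalars $\gamma_b$ such that*
$$g\langle B;Z=a\rangle-\sum_{b\in[d]^S}\gamma_b\, g\langle B;S=b\rangle\ \in\ \mathcal C\big(k-1,(t+1)w\big).\tag{1}$$

*Proof:* The tensor $g_1\langle P;Z=a\rangle$ lies in $R_P(g_1)$. It therefore equals $\sum_b\gamma_b\,g_1\langle P;S=b\rangle$, with at most $t$ nonzero coefficients. Contracting this identity with $\rho_{B\setminus P}$ shows that $g_1$ contributes zero to (1). Every other $g_j$ contributes a combination of at most $t+1$ contractions on $B$, and Fact 1(i) applies. ∎

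Thus, if we can learn sums of $k-1$ networks, we can verify and use relations of the form (1). Two obstacles remain.

**Unknown Coefficients:** We do not know which combination of slices lies in the simpler class. We therefore solve a more general problem. Given a space $U$ of tensors of bounded dimension, we describe a subspace that contains $U\cap\mathcal C(k,w)$. Each test is a linear condition on $U$. Either all of $U$ satisfies it, or the solutions form a proper subspace on which we recurse. The dimension can drop only a bounded number of times.

**Unknown Trees:** The set $P$ has exponentially many candidates, and a relation that passes a test may belong to any summand or to none. For each small set $S$, we keep only the union $D_\ell(S)$ of all sets that have been reduced to $S$ by level $\ell$. Lemma 3 holds for every superset $B$ of $P$. Hence additional modes in these unions never obstruct the relations of the first summand, and no choice has to be undone.

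**Rank Test:** The procedure is given in Algorithm 1. Each space is specified by a basis of linear combinations of contractions of $f$, so its elements can be queried. Linear relations are found by evaluation at random points (Lemma 6).

---

**Algorithm 1.** $\mathsf{Absorb}(k,w,U)$, for a space $U$ of tensors on $V$. It returns a subspace of $U$, together with descriptions of a basis.

1. If $k=0$ or $U=\{0\}$, return $\{0\}$. If $V=\emptyset$, query the scalar that spans $U$ and return $U$.
2. Set $t=w^2$, $L=\lfloor\log_2|V|\rfloor$ and $J=\{0\}$. Draw fresh reference vectors $\rho$. Set $D_0(S)=S$ for all $S\subseteq V$ with $|S|\le t$.
3. For $\ell=1,\dots,L$:
   - **(a)** For every $Z\subseteq V$ with $|Z|\le6t$, set
   $$B_\ell(Z)=Z\cup\bigcup_{S'\subseteq Z,\ |S'|\le t}D_{\ell-1}(S'),$$
   $$U_{\ell,Z}=\operatorname{span}\{u\langle B_\ell(Z);Z=a\rangle:u\in U,\ a\in[d]^Z\},$$
   and compute $J_{\ell,Z}=\mathsf{Absorb}(k-1,(t+1)w,U_{\ell,Z})$.
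   - **(b)** For every such $Z$ and every $S\subseteq Z$ with $|S|\le t$, compute
   $$H=\operatorname{span}\{u\langle B_\ell(Z);S=b\rangle:u\in U,\ b\in[d]^S\},$$
   $$U'=\{u\in U:\ u\langle B_\ell(Z);Z=a\rangle\in H+J_{\ell,Z}\ \text{ for all }a\in[d]^Z\}.$$
   If $U'=U$, the triple $(\ell,Z,S)$ *passes*. Otherwise it *fails*, and we replace $J$ by $J+\mathsf{Absorb}(k,w,U')$.
   - **(c)** For every $S$ with $|S|\le t$, let $D_\ell(S)$ be the union of $B_\ell(Z)$ over all passing triples $(\ell,Z,S)$.
4. If $D_L(S)=V$ for some $S$, return $U$ with the descriptions constructed in Appendix B. Otherwise return $J$.

---

By multilinearity, $H\subseteq U_{\ell,Z}$. The triple $(\ell,S,S)$ always passes, so
$$S\subseteq D_{\ell-1}(S)\subseteq D_\ell(S).\tag{2}$$
The complete learner first reduces the mode dimension to at most $kw$ (Lemma 7). It then calls $\mathsf{Absorb}(k,w,\operatorname{span}\{f\})$.

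### 3.1 Results for the Learning Algorithm

#### 3.1.1 Assumptions

- **(A1) Target:** The tensor $f$ belongs to $\mathcal C(k,w)$ and has $n\ge2$ modes of dimension $d$.
- **(A2) Queries:** Queries are answered exactly.
- **(A3) Field Size:** Given $\delta\in(0,1)$, the learner can sample from a set $\Omega\subseteq\mathbb F$ with $|\Omega|\ge dn^{c}/\delta$, where $c$ is the constant in Theorem 1.

Assumption (A1) only bounds ranks from above. It places no condition on the trees or on the relation between the summands. Assumption (A3) holds over every infinite field. Over a small finite field, it can be met by allowing queries and output over an extension.

#### 3.1.2 Guarantees for Learning the Sum

**Theorem 1 (Learning with Unknown Trees).** *For all $k,w\ge1$ there is a constant $c=c(k,w)$ with the following property. Under (A1)–(A3), the learner uses $d^{O(1)}n^c$ queries and field operations. With probability at least $1-\delta$, it outputs at most $n^c$ trains, each of bond dimension at most $n^c$, whose sum is exactly $f$.*

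*Proof:* See Appendix C. ∎

For a distribution of $(Y_1,\dots,Y_n)$, a *soft-evidence query* asks for $\mathbb E\prod_i x_i(Y_i)$, where the functions $x_i$ take values in $[0,1]$.

**Corollary 1 (Mixtures of Latent Graphical Models).** *Fix $k$, $q$ and $\tau$. Consider a mixture of $k$ distributions on $n$ observed variables. Suppose that each is a marginal of a distribution that factorizes over its own unknown graph of treewidth at most $\tau$, with alphabets of size at most $q$. Then the mixture can be learned exactly from polynomially many exact soft-evidence queries and arithmetic operations.*

*Proof:* For one component, take a rooted binary tree decomposition in which each observed variable has its own leaf bag. Given the variables of a bag, the variables below it are independent of the remaining ones. Every cluster therefore has rank at most $q^{\tau+1}$. Apply Theorem 1 with $\Omega\subset(0,1]$. All queries then have coordinates in $\Omega\cup\{0,1\}$. ∎

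**Remarks:** Corollary 1 allows singular transition matrices and components that cannot be identified. The trains in the output may have negative entries. Over $\mathbb Q$, the bit complexity is polynomial in $n$, $d$ and the lengths of the queries and answers. Indeed, the tests involve a bounded number of nested linear systems, and the assembly multiplies polynomially many of the resulting matrices.

## 4 Limits on the Number of Components

Theorem 1 returns many more than $k$ terms. We now show that a short representation carries information that is hard to compute, by encoding graph coloring in the choice of trees.

**Construction:** Let $\Gamma$ be a graph with vertex set $[p]$, and let $N\ge2$. All modes have dimension two, with index set $\{0,1\}$. There is one *selector* mode $z_v$ for each vertex $v$, and an $N\times N$ grid of modes for each edge.

In the grid of an edge $\{u,v\}$ with $u<v$, we call the rows *lines of $u$* and the columns *lines of $v$*. The lines of any one vertex are pairwise disjoint. Define $f_{\Gamma,N}$ by its entries:
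$$f_{\Gamma,N}(e_y)=\sum_{v\in[p]}y_{z_v}\prod_{\lambda\text{ a line of }v}\mathbf 1[y\text{ is constant on }\lambda].\tag{3}$$
Each term is an explicit train, so queries can be answered in polynomial time from $\Gamma$.

**Lemma 4 (Colorings and Decompositions).** *Let $K,\sigma\ge1$ be integers and $N=8K^3\sigma^2$. The following hold over every field.*

1. *If $\Gamma$ is $k$-colorable, then $f_{\Gamma,N}$ is a sum of $k$ trains of bond dimension at most four, and it lies in $\mathcal C(k,4)$.*
2. *Suppose that $f_{\Gamma,N}$ is a sum of $K$ tensors of rank at most $W$ on trees $T_1,\dots,T_K$, and that $KW<2^\sigma$. Then a proper $K$-coloring of $\Gamma$ can be computed from these trees in polynomial time.*

### 4.1 Results on the Number of Components

**Theorem 2 (Hardness of Short Representations).** *Fix $k\ge3$ and let $\mathbb F=\mathbb Q$. Suppose that a randomized polynomial-time algorithm learns every sum of $k$ trains with $d=2$ and bond dimension at most four. Suppose also that, with probability at least $2/3$, its output is an exact representation by at most $K(n)$ explicit tree tensor networks, of any ranks.*

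1. *If $K(n)<\max\{2k,\binom{k}{\lfloor k/2\rfloor}\}$ for all $n$, then NP = RP.*
2. *If $K(n)=n^{o(1)}$, then for every $\epsilon>0$, $k$-colorable graphs on $p$ vertices can be colored with $O(p^\epsilon)$ colors in randomized polynomial time.*

*Proof:* Lemma 4 and the theorem are proved in Appendix D. ∎

**Remarks:** Theorems 1 and 2 together separate learning the tensor from learning its trees. The second part of Theorem 2 is a barrier and not an NP-hardness statement. The polynomial-time algorithms that we know of for 3-colorable graphs use a fixed positive power of $p$ colors (e.g., Kawarabayashi et al., 2024).

## 5 Conclusion

In this paper, we showed that sums of a fixed number of bounded-rank tree tensor networks can be learned exactly in polynomial time, with no knowledge of the trees and no non-degeneracy assumption. We also showed that recovering a decomposition with nearly the original number of terms is NP-hard. It remains open whether the exponent can be made independent of $k$ and $w$, and whether approximate answers to the queries suffice.

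## Appendix A: Properties of a Single Network

### A.1 Proof of Lemma 1

Introduce a vector $X_i$ of $d$ indeterminates for each $i\in P$, and let $\mathbb K$ be the field of rational functions in all of them. For $S\subseteq P$, define
$$\Lambda(S):=\operatorname{span}_{\mathbb K}\{g(e_a,X_{P\setminus S},\cdot):a\in[d]^S\}\ \subseteq\ \mathbb K\otimes R_P(g).$$
Expanding $X_i$ in the standard basis shows that $\Lambda(S)\subseteq\Lambda(S\cup\{i\})$.

Start with $S=\emptyset$, and add a mode whenever this increases $\dim\Lambda(S)$. The process stops with $|S|\le t$ and $\Lambda(S\cup\{i\})=\Lambda(S)$ for all $i\in P$.

Differentiate a generator of $\Lambda(S)$ with respect to a coordinate of $X_i$. The result is zero if $i\in S$, and is a generator of $\Lambda(S\cup\{i\})$ otherwise. By the product rule, $\Lambda(S)$ is closed under all these derivatives. Differentiating the generators once in every mode of $P\setminus S$ produces all the tensors $g(e_a,\cdot)$ with $a\in[d]^P$. Hence $\Lambda(S)=\mathbb K\otimes R_P(g)$.

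Let $r=\dim R_P(g)$, and write the generators in a basis of $R_P(g)$. Some $r\times r$ minor of the resulting matrix is a nonzero polynomial of degree at most $t|P|$. By the Schwartz–Zippel lemma, it vanishes at $\rho$ with probability at most $t|P|/|\Omega|$. When it does not vanish, $S$ anchors $P$. ∎

### A.2 Proof of Lemma 2

Fix a tree for $g$. A *piece* is either a cluster or a difference $A\setminus A'$ of clusters with $A'\subsetneq A$. By Fact 1(ii), every piece has rank at most $w^2$. Since $V$ is a piece, it suffices to split any piece $P$ with $|P|\ge2$ into at most five pieces of size at most $|P|/2$. Empty parts are discarded throughout.

Suppose that $P$ is a cluster. Take a minimal cluster $Q\subseteq P$ with $|Q|>|P|/2$. It is not a singleton. Its two children and $P\setminus Q$ split $P$ into at most three pieces of the required size.

Otherwise, write $P=A_0\setminus A_q$, where $A_0\supset A_1\supset\dots\supset A_q$ is a path in the tree. Take the least $i$ with $|A_0\setminus A_i|>|P|/2$. Both $A_0\setminus A_{i-1}$ and $A_i\setminus A_q$ have size at most $|P|/2$. The remaining set $A_{i-1}\setminus A_i$ is a cluster. It is either a singleton, or it splits into at most three pieces by the previous case. ∎

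## Appendix B: Implementation of the Assembly Step

We now carry out Step 4 of Algorithm 1. The construction uses only the passing triples, and assumes nothing about the elements of $U$. Let $u_1,\dots,u_m$ be a basis of $U$, let $n\ge\max\{2,|V|\}$, and put
$$\beta:=m\,d^{\,6t(L+1)}.$$

**Lemma 5 (Assembly).** *Suppose that $D_L(S^*)=V$. Suppose also that every element of every $J_{\ell,Z}$ has an available description with at most $\nu$ trains of bond dimension at most $\nu$. Then each $u\in U$ has a description with at most $1+n^{12t+2}\beta\nu$ trains of bond dimension at most $\max\{\beta,\nu\}$. It can be computed in time polynomial in $n^t$, $\beta$ and $\nu$.*

### B.1 The Invariant

We maintain a partition of $V$ into *unread* modes $F$, *open* modes $O$ and *pinned* modes $C$, together with an identity
$$u(x)=\sum_{j\in[m]}\ \sum_{a\in[d]^O}\phi_{j,a}(x_{V\setminus F})\;u_j(e_a,\rho_C,x_F)\;+\;h(x).\tag{4}$$
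Here $h$ is an explicit sum of trains. The row vector $\phi$ is a constant vector times a product of matrices, one for each mode of $V\setminus F$, each linear in its mode. In particular, every coordinate of $\phi$ is a train on $V\setminus F$.

Initially $F=V$, $h=0$, and $\phi$ is the coordinate vector of $u$. Two operations preserve (4).

**Opening a mode $i$.** If $i$ is unread, expand the argument $x_i$ of $u_j$ in the standard basis. This appends to $\phi$ a matrix that is linear in $x_i$. If $i$ is pinned, expand $\rho_i$ in the same way. This multiplies $\phi$ by a constant matrix, which we merge into its last factor. In both cases $i$ becomes open. If $i$ is already open, nothing is done.

**Applying a passing triple $(\ell,Z,S)$.** Write $B=B_\ell(Z)$. This operation requires $B\setminus Z$ to be pinned. First open all modes of $Z$. Since the triple passes, for every $j\in[m]$ and $a\in[d]^Z$ we can compute a relation
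$$u_j\langle B;Z=a\rangle=\sum_{j'\in[m]}\ \sum_{b\in[d]^S}\gamma_{j,a}^{j',b}\,u_{j'}\langle B;S=b\rangle+r_{j,a},\qquad r_{j,a}\in J_{\ell,Z}.$$
For each $a'\in[d]^{O\setminus Z}$, contract this relation with $e_{a'}$ and $\rho_{C\setminus B}$, and substitute it into (4).

The first sum multiplies $\phi$ by a constant matrix. It makes $Z\setminus S$ pinned and leaves $S$ open. The remainders add to $h$ the tensor
$$\sum_{j,a,a'}\phi_{j,(a,a')}(x_{V\setminus F})\;r_{j,a}(e_{a'},\rho_{C\setminus B},x_F).$$
Each term is a train on $V\setminus F$ times a sum of at most $\nu$ trains on $F$. Thus $h$ gains at most $md^{|O|}\nu$ trains, where $O$ is the open set after $Z$ has been opened.

### B.2 The Schedule

We define a recursive routine $\mathsf{Pin}(\ell,S)$. For $\ell=0$ it does nothing. For $\ell\ge1$ it goes through the passing triples $(\ell,Z,S)$ in any order. If $B_\ell(Z)\setminus S$ is already pinned, the triple is skipped. Otherwise the routine performs a *round*: it calls $\mathsf{Pin}(\ell-1,S')$ for every $S'\subseteq Z$ with $|S'|\le t$, and then applies the triple.

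**Claim 1 (Validity).** *Every application made by $\mathsf{Pin}(\ell,S)$ meets its requirement. The call changes the status of modes in $D_\ell(S)$ only, and ends with $D_\ell(S)\setminus S$ pinned.*

*Proof:* We use induction on $\ell$. The case $\ell=0$ holds because $D_0(S)=S$.

Consider a round, and write $B=B_\ell(Z)$. By induction, its subcalls act inside $B$. Moreover, a mode outside $Z$ that is pinned before a subcall is also pinned after it. Every mode of $B\setminus Z$ lies in some $D_{\ell-1}(S')\setminus S'$. So $B\setminus Z$ is pinned after the last subcall, and the triple can be applied.

The round therefore acts inside $B$ and ends with $B\setminus S$ pinned. It follows that a mode outside $S$ that is pinned before a round is also pinned after it. Since $D_\ell(S)$ is the union of the sets $B$, the claim follows. ∎

**Claim 2 (Few Open Modes).** *At any time during $\mathsf{Pin}(\ell,S)$, at most $6t\ell$ modes are open that were not open when the call began.*

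*Proof:* By the proof of Claim 1, all such modes lie in $S$ between rounds. During a round with set $Z\supseteq S$, they lie in $Z$ between subcalls and during the application. By induction, a subcall adds at most $6t(\ell-1)$ further modes. ∎

**Claim 3 (Few Rounds).** *The call $\mathsf{Pin}(L,S^*)$ and its descendants perform at most $n^{12t+2}$ rounds.*

*Proof:* Define the *load* of a call to be the number of modes of $D_\ell(S)\setminus S$ that are not pinned when it begins. Define the load of a round in the same way, using $B_\ell(Z)\setminus S$. Every round has load at least one, because of the skipping rule.

A mode outside $S$ that is pinned between two rounds of a call is pinned between all its later rounds. Hence the loads of the rounds sum to at most the load of the call.

Now consider a round of load $q$. A mode of $B_\ell(Z)\setminus Z$ counts towards at most one subcall, and only if it counts towards $q$. A mode of $Z$ counts towards at most $2^{6t}$ subcalls. The subcalls therefore have total load at most
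$$q+6t\,2^{6t}\le2^{12t}q.$$
The initial call has load at most $n$. So the calls at any one level have total load at most $n2^{12tL}\le n^{12t+1}$. Summing over the $L\le n$ levels proves the claim. ∎

*Proof of Lemma 5:* Run $\mathsf{Pin}(L,S^*)$ and then open all modes of $S^*$. By Claim 1, no mode is unread. The factors $u_j(e_a,\rho_C)$ in (4) are now scalars, which we obtain by queries. The first sum in (4) is then a single train.

By Claim 2, the length of $\phi$ never exceeds $\beta$. By Claim 3, the tensor $h$ consists of at most $n^{12t+2}\beta\nu$ trains. Each round makes at most $2^{6t}$ calls, and each call inspects at most $(n+1)^{6t}$ triples. This gives the time bound. ∎

## Appendix C: Analysis of the Learning Algorithm: Proof of Theorem 1

### C.1 Linear Algebra by Queries

**Lemma 6 (Finding Linear Relations).** *Evaluate $q$ tensors on a common set of at most $n$ modes at $q$ independent points with uniform coordinates in $\Omega$. With probability at least $1-qn/|\Omega|$, the evaluation vectors satisfy exactly the same linear relations as the tensors.*

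*Proof:* Take a maximal independent subfamily $v_1,\dots,v_r$. The determinant $\det[v_i(x^{(j)})]_{i,j\le r}$ is a nonzero polynomial in the points. This follows by induction on $r$, expanding along the last column and using independence. Its degree is at most $qn$, so the Schwartz–Zippel lemma applies. When the determinant is nonzero, evaluation is injective on the span. ∎

One use of Lemma 6 gives all relations among the generators $u_j\langle B_\ell(Z);Z=a\rangle$ of $U_{\ell,Z}$. The spaces $H$ and $J_{\ell,Z}$ are given in terms of these generators. Thus $U'$, and the relations needed in Appendix B, are obtained by solving explicit linear systems.

**Lemma 7 (Reducing the Mode Dimension).** *With $d^{O(1)}n^{O(1)}$ operations and failure probability at most $dn^2/|\Omega|$, the problem reduces to the case $d\le kw$.*

*Proof:* Suppose that $d>kw$. Singletons are clusters of every tree, so $\operatorname{rank}_{\{i\}}(f)\le kw$. For each mode $i$, use Lemma 6 to select $kw$ of its $d$ slices that span all of them, and to express the other slices in terms of these.

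Substituting one mode at a time gives
$$f(x)=f'(\Pi_1x_1,\dots,\Pi_nx_n),$$
where the $\Pi_i$ are known $kw\times d$ matrices and $f'$ is the subtensor on the selected indices. Passing to a subtensor does not increase ranks, so $f'\in\mathcal C(k,w)$. Queries to $f'$ are queries to $f$ padded with zeros. Composing with the $\Pi_i$ turns a description of $f'$ into one of $f$. ∎

### C.2 Analysis Under Successful Random Choices

We first specify when a random choice is successful. A use of Lemma 6 is successful if it returns the true relations.

Consider a call $\mathsf{Absorb}(k,w,U)$ that reaches Step 2. For the analysis only, we fix the following objects before $\rho$ is drawn:

- a set $\mathcal G\subseteq U\cap\mathcal C(k,w)$ that is a basis of the span of $U\cap\mathcal C(k,w)$;
- for each $g\in\mathcal G$, a decomposition $g=g_1+\dots+g_k$, and the hierarchy of Lemma 2 for $g_1$;
- for each set $P$ in this hierarchy, the set $S_P$ given by Lemma 1 for $g_1$, with $S_P=P$ when $P$ is a singleton.

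The draw of $\rho$ is successful if every $S_P$ anchors its set $P$ for the corresponding $g_1$. A hierarchy has at most $2n$ sets. Hence, conditionally on the past, the draw is unsuccessful with probability at most
$$2n^2t\dim U/|\Omega|.\tag{5}$$

**Lemma 8 (Correctness).** *If all random choices are successful, then $\mathsf{Absorb}(k,w,U)$ returns correct descriptions of a basis of a subspace that contains $U\cap\mathcal C(k,w)$.*

*Proof:* We use induction on $(k,\dim U)$ in lexicographic order. The cases in Step 1 are immediate. The descriptions are correct by induction and Lemma 5.

It remains to show that each $g\in\mathcal G$ lies in the returned space. If $g\in U'$ for some failing triple, then $g\in J$ by induction, and both possible outputs contain $J$. We may therefore assume that every triple with $g\in U'$ passes.

We claim that every set $P$ of height $\ell$ in the hierarchy of $g_1$ satisfies
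$$P\subseteq D_\ell(S_P).\tag{6}$$
For singletons, which have height zero, this holds by definition. Let $P$ have height $\ell\ge1$ and parts $P_1,\dots,P_q$, where $q\le5$. Put
$$S=S_P,\qquad Z=S_P\cup S_{P_1}\cup\dots\cup S_{P_q},\qquad B=B_\ell(Z).$$
Then $|Z|\le6t$ and $S\subseteq Z\subseteq P$. By induction on the height and by (2), we have $P_i\subseteq D_{\ell-1}(S_{P_i})\subseteq B$ for every $i$. Hence $P\subseteq B$, and Lemma 3 applies.

For each $a\in[d]^Z$, the difference in (1) lies in $U_{\ell,Z}\cap\mathcal C(k-1,(t+1)w)$. By the outer induction it lies in $J_{\ell,Z}$. Thus $g\langle B;Z=a\rangle\in H+J_{\ell,Z}$ for all $a$, which means that $g\in U'$. So the triple $(\ell,Z,S)$ passes, and $P\subseteq B\subseteq D_\ell(S)$. This proves (6).

The hierarchy has height at most $L$. By (6) and (2), $D_L(S_V)=V$, and Step 4 returns all of $U$. ∎

### C.3 Complexity and Failure Probability

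By Lemma 7 we may assume that $d\le kw$. Define
$$w_k=w,\qquad m_k=1,\qquad w_{j-1}=(w_j^2+1)w_j,\qquad m_{j-1}=m_j\,(kw)^{6w_j^2}.$$
A call with first argument $j$ has second argument $w_j$, and its space has dimension at most $m_j$. Every recursive call either lowers $j$, or keeps $j$ and lowers the dimension. The recursion therefore has depth at most $\sum_{j=1}^k(m_j+1)$, which depends only on $k$ and $w$.

A call with first argument $j$ makes $n^{O(w_j^2)}$ recursive calls, so the total number of calls is polynomial in $n$. Every tensor that is queried is a linear combination of a bounded number of contractions of $f$. Every linear system has bounded size.

In Lemma 5, we have $\beta\le m\,d^{6t}\,n^{6t\log_2d}$, which is polynomial in $n$. An element of $J_{\ell,Z}$ is a combination of boundedly many described basis elements. Hence each decrease of the first argument multiplies the description size by at most a polynomial in $n$. This proves the bounds on time and output size. These bounds hold on successful runs, and we stop any run that exceeds them.

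The algorithm makes polynomially many random choices. By (5), Lemma 6, Lemma 7 and a union bound, they are all successful except with probability $dn^c/|\Omega|\le\delta$, for a large enough $c$. Lemma 8, applied to $U=\operatorname{span}\{f\}$, then gives a description of $f$.

The recurrences show that one can take $c\le\exp\big((w+1)^{2^{O(k)}}\big)$. ∎

## Appendix D: Analysis of the Reduction: Proof of Theorem 2

### D.1 Proof of Lemma 4

**Part 1.** The terms of (3) that belong to one color class depend on disjoint sets of coordinates of $y$. Order the modes vertex by vertex within the class, listing the selector and then the lines one after another. Put the unused modes last.

Across any prefix, the sum of these terms has three parts: a function of the prefix, a function of the suffix, and at most one term that depends on both. That term has rank at most two, because at most one line is cut. Every prefix therefore has rank at most four, so the sum is a train of bond dimension at most four (Oseledets, 2011). The prefixes and singletons are the clusters of a tree, so its tree rank is also at most four.

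**Part 2.** A set *splits* a line if it contains some but not all of its modes. Say that $T_j$ *breaks* the vertex $v$ if some cluster of $T_j$ splits at least $N/2$ lines of $v$. This can be checked in polynomial time. We prove two statements.

*Every tree breaks an endpoint of every edge.* Take a minimal cluster $A$ that contains more than $N^2/3$ modes of the grid of the edge. It is not a singleton, so by minimality it contains at most $2N^2/3$ of them.

Suppose that $A$ splits fewer than $N/2$ rows and fewer than $N/2$ columns. Unsplit rows and unsplit columns then exist, and each such row meets each such column. So all unsplit lines of the grid lie on the same side of $A$. The other side is confined to the intersections of split rows with split columns, and has fewer than $N^2/4$ modes of the grid. This is a contradiction.

*No vertex is broken by all $K$ trees.* Suppose that $v$ is, and let $A_j$ be a cluster of $T_j$ that witnesses this. Put $s=N/(2K)=4K^2\sigma^2$. For each $j$ in turn, choose $s$ previously unchosen lines of $v$ that are split by $A_j$. In each of them, choose a pair of modes separated by $A_j$. This gives $\mu=Ks$ disjoint pairs.

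Contract all other modes as follows:

- the selector $z_v$ with $e_1$;
- the unpaired modes of the chosen lines with $e_0+e_1$;
- all remaining modes with $e_0$.

By (3), the result is the tensor $\Phi$ on the $2\mu$ paired modes with entries
$$\Phi(e_y)=\prod_{\text{pairs }\{i,i'\}}\mathbf 1[y_i=y_{i'}].$$
From now on, $A_j$ denotes its intersection with these $2\mu$ modes. The $j$th summand has become a sum of at most $W$ products of a tensor on $A_j$ and a tensor on its complement.

Form a set $Q$ by choosing one mode of each pair, uniformly and independently. For every outcome, $\operatorname{rank}_Q(\Phi)=2^\mu$. Let $a_j=|A_j\cap Q|$ and $b_j=|A_j\setminus Q|$. Across $Q$, each product in the $j$th summand has rank at most
$$2^{\min(a_j,b_j)}\cdot2^{\min(\mu-a_j,\ \mu-b_j)}=2^{\mu-|a_j-b_j|}.$$

The difference $a_j-b_j$ is a sum of independent uniform signs, one for each pair separated by $A_j$. There are at least $s$ such pairs, so each value has probability at most $1/\sqrt s$. The parity of the difference is fixed, so at most $\sigma$ values lie strictly between $-\sigma$ and $\sigma$. Therefore
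$$\Pr\big[|a_j-b_j|<\sigma\big]\le\frac{\sigma}{\sqrt s}=\frac1{2K}.$$
Some outcome thus has $|a_j-b_j|\ge\sigma$ for all $j$. For this outcome, $2^\mu\le KW2^{\mu-\sigma}$, which contradicts $KW<2^\sigma$.

Finally, color each vertex by the first tree that does not break it. The second statement shows that this color exists, and the first shows that the coloring is proper. ∎

### D.2 Proof of Theorem 2

We use the following known result. It is NP-hard to distinguish $k$-colorable graphs from graphs that are not $K$-colorable in each of two cases:

- $k\ge3$ and $K=2k-1$ (Barto et al., 2021);
- $k\ge4$ and $K=\binom{k}{\lfloor k/2\rfloor}-1$ (Krokhin et al., 2023).

For the first part, let $K=\max\{2k,\binom{k}{\lfloor k/2\rfloor}\}-1$. Given a graph $\Gamma$ on $p$ vertices, put $\sigma=p$ and $N=8K^3\sigma^2$. The tensor $f_{\Gamma,N}$ has $n=p^{O(1)}$ modes. Run the learner on it for its polynomial time bound, answering its queries from (3). Compute the coloring of Lemma 4 from the returned trees, and accept if it is a proper $K$-coloring.

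A graph that is not $K$-colorable is never accepted. If $\Gamma$ is $k$-colorable, then by Lemma 4(1) the learner returns an exact representation with probability at least $2/3$. We pad it with zero networks to exactly $K$ terms. Its ranks are bounded by the size of the output, so $W=p^{O(1)}$ and $KW<2^p$ for all large $p$. By Lemma 4(2), the graph is then accepted. Small graphs are handled by exhaustive search. Hence NP = RP.

For the second part, assume that $\epsilon\le1$ and use the same reduction with $K=\lceil p^\epsilon\rceil$. We still have $n=p^{O(1)}$. For large $p$, the learner therefore returns at most $n^{o(1)}\le K$ networks, and Lemma 4(2) gives a proper $K$-coloring. ∎
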